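# A Short Convergence Proof for Asynchronous Push-Sum Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rabbat and Tsianos proposed a decentralized dual averaging method in which nodes wake on independent Poisson clocks of unequal rates and weight each gradient by the time since their previous update. Their main theorem concerns smooth convex objectives, a compact convex constraint set, and a strongly connected directed network without delays. It states that the expected cost of each node's running average converges to the optimum. This paper gives a short, self-contained proof. The argument follows the minimum of one function, which represents a local objective by tangent planes for the time its node has reported and by the objective itself for the remaining time. Lipschitz continuity of the gradients is not needed. In the same setting, a brief addition gives almost sure convergence of the cost and a polynomial rate in expectation, with a network-dependent exponent.

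## I. INTRODUCTION

Consider $N$ nodes that cooperate to solve

$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex, and only node $i$ can evaluate the gradient of the convex function $f_i$. When some nodes update more often than others, their objectives receive too much weight. Rabbat and Tsianos [1] remove this bias from push-sum distributed dual averaging (PS-DDA) by using a global clock. Our purpose is to prove their convergence theorem as directly as possible.

### A. Related Work

Dual averaging is due to Nesterov [2], and its distributed form to Duchi, Agarwal and Wainwright [3]. Synchronous PS-DDA [4] combines it with the push-sum protocol [5]. The usual analysis projects the average dual variable, applies a regret bound to the resulting sequence, and controls the disagreement between nodes through the convergence of matrix products. With push-sum it also uses a uniform lower bound on the weights [4], [6].

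The asynchronous algorithm and Theorem 1 below are from [1], which defers the proof to its reference 21. We have not been able to consult that document, and we know of no other proof of this theorem. Our comparison is therefore with the usual analysis and the following related results.

Asynchronous gradient-push methods are analyzed in [7] and [8] under a deterministic bound on the time between updates, which Poisson clocks violate. The method of [8] also equalizes the total step size across nodes. Colin et al. [9] treat asynchronous dual averaging on undirected graphs with known activation probabilities. For random directed graphs, the method studied in [10] silences nodes with small weights in order to keep the weights bounded below.

Several ingredients of our proof are borrowed. Lemma 1 combines Doeblin's contraction argument with the practice of waiting for a positive block of matrices, as in [11] and [12]. In particular, bounding the weights by looking back to the last such block follows [12, Lemma 4]. Lemma 2 uses the be-the-leader argument of Kalai and Vempala [13] and the standard stability of strongly convex minimizers. Comparison points that see outstanding feedback are common in delayed online learning (see, e.g., [14]), and Xiao [15] keeps an unlinearized term in the dual averaging objective.

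### B. Contribution

The simplification comes from the comparison function (7), which contains the true objective $f$ with a coefficient equal to the elapsed time. The unequal rates then cancel through an identity that holds on every sample path. No separate estimate of their bias is needed.

The proof consists of two elementary lemmas. It invokes no regret theorem, no limit theorem for matrix products, no martingale inequality, and no uniform lower bound on the weights. Section VI adds almost sure convergence, which was conjectured in [1]. It is not needed for Theorem 1.

## II. MODEL AND PROBLEM SETUP

### A. Notation

The norm $\|\cdot\|$ is Euclidean. For a list $v=(v_1,\dots,v_N)$ of vectors in $\mathbb R^d$, put $|v|=\sum_i\|v_i\|$. An $N\times N$ matrix $Q$ acts on such lists by $(Qv)_j=\sum_iQ_{ji}v_i$. If $Q$ is nonnegative with all column sums equal to $s$, then $|Qv|\le s|v|$.

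### B. Objective Functions

*Assumption 1:* Each $f_i$ is convex and continuously differentiable on $\mathbb R^d$.

*Assumption 2:* The set $\mathcal X$ is non-empty, compact and convex.

The iterates start at $0$, which need not lie in $\mathcal X$. We therefore let $D$ be the diameter of the convex hull of $\mathcal X\cup\{0\}$, and let $L$ bound every $\|\nabla f_i\|$ on that hull. Fix a minimizer $x^*$ of (1) and write $f^*=f(x^*)$.

### C. Network Topology

*Assumption 3:* The directed communication graph is strongly connected.

Node $i$ has $\deg(i)$ out-neighbours, not counting itself. As in [1], messages arrive immediately and are never lost.

### D. Asynchronous Time Model

The nodes have independent Poisson clocks with rates $\lambda_i>0$. Put $\lambda=\sum_i\lambda_i$ and $p_i=\lambda_i/\lambda$. The $k$-th tick in the network occurs at time $t_k$ and at node $n_k$, with $t_0=0$. The gaps $\Delta_k=t_k-t_{k-1}$ are exponential with rate $\lambda$, we have $\Pr(n_k=i)=p_i$, and all the $\Delta_k$ and $n_k$ are independent.

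Let $\tau_i(k)$ be the time of the last tick of node $i$ strictly before tick $k$, or $0$ if there is none. Define

$$\alpha_i(k)=t_k-\tau_i(k),\qquad A_k=\max_i\alpha_i(k)\ \ge\ \Delta_k .$$

Counting backwards from tick $k$ shows that $\alpha_i(k)$ is a sum of a geometric$(p_i)$ number of gaps, truncated at time $0$. It is thus stochastically dominated by an exponential variable of rate $\lambda_i$, and

$$\mathbb E A_k^2\le\sum_i 2/\lambda_i^2\qquad\text{for all }k.\tag{2}$$

## III. ALGORITHM DESCRIPTION

Let the proximal function $h$ be continuous, nonnegative and $1$-strongly convex on $\mathcal X$. (Continuity is automatic for a convex $h:\mathbb R^d\to\mathbb R$.) For a constant $\Gamma>0$, set

$$\Pi(z,\beta)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\beta h(x)\},\qquad \beta(k)=\Gamma+\sqrt{t_k}.$$

In [1], $\Gamma$ is a Lipschitz constant of the gradients. Here any positive value is allowed.

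Let $P(k)$ be the identity matrix with column $n_k$ replaced by the uniform distribution on $n_k$ and its out-neighbours. Starting from $x_i(0)=z_i(0)=0$ and $w_i(0)=1$, tick $k$ performs

$$g(k)=\alpha_{n_k}(k)\,\nabla f_{n_k}(u_k),\qquad u_k=x_{n_k}(k-1),\tag{3a}$$

$$z_j(k)=\sum_iP_{ji}(k)\big(z_i(k-1)+\mathbf 1_{\{i=n_k\}}\,g(k)\big),\tag{3b}$$

$$w_j(k)=\sum_iP_{ji}(k)\,w_i(k-1),\tag{3c}$$

$$x_j(k)=\Pi\big(z_j(k)/w_j(k),\ \beta(k)\big).\tag{3d}$$

With $K_j(k)=\{l\le k:n_l=j\}$, the output of node $j$ is

$$\hat x_j(k)=\frac1{|K_j(k)|}\sum_{l\in K_j(k)}x_j(l),\tag{4}$$

and $\hat x_j(k)=0$ while $K_j(k)$ is empty.

These are steps (11) and (12) of [1]. Where its displays are misprinted (in the strong convexity inequality, the projection, the entries of $P$ and the running average), we follow the accompanying text. As that text specifies, the weight in (3a) is the time since the active node last updated. The text also describes a version in which idle nodes do not recompute $x_j$, which Section VI covers.

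Since $P(k)$ is column-stochastic,

$$\sum_iw_i(k)=N,\qquad \bar z(k):=\frac1N\sum_iz_i(k)=\frac1N\sum_{l\le k}g(l).\tag{5}$$

## IV. CHALLENGES IN THE ANALYSIS OF ASYNCHRONOUS PS-DDA

The first difficulty is that the weights can be very small. With probability $p_i^k$, the first $k$ ticks all occur at node $i$, so

$$\mathbb E[1/w_i(k)]\ge\big(p_i(\deg(i)+1)\big)^k .$$

For the star with a fast hub simulated in [1], this equals $(100/19)^k$ at the hub. Because $\mathcal X$ is bounded, however, it will suffice that $1/w_i(k)$ is *tight*, that is, bounded in probability uniformly in $k$.

The second difficulty is that each tick involves a single $f_i$, with a random weight that is correlated with the iterates. We avoid estimating this correlation by using the identity

$$\sum_{l\in K_i(k-1)}\alpha_i(l)+\alpha_i(k)=t_k\qquad\text{for every node }i.\tag{6}$$

In words, the time a node has reported and the time it has yet to report add up to the same total at every node.

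## V. CONVERGENCE RESULT

**Theorem 1** (Rabbat and Tsianos [1]). *Under Assumptions 1–3 and the time model of Section II-D, the iterates (3)–(4) satisfy, for every node $j$,*

$$\lim_{k\to\infty}\mathbb E\,f(\hat x_j(k))=f^*.$$

### A. Disagreement Between Nodes

Put $e_i(k)=z_i(k)-w_i(k)\bar z(k)$, $\ w_{\min}(k)=\min_iw_i(k)$, $\ b=N^2$ and $q=(p_1\cdots p_N)^N$.

**Lemma 1.**

(a) *For all integers $k,m\ge0$, $\ \Pr\big(w_{\min}(k)<N^{-mb}\big)\le(1-q)^m$.*

(b) $\sup_k\mathbb E|e(k)|<\infty$.

*Proof.* Call a block of $b$ consecutive ticks *good* if its active nodes are $1,2,\dots,N$, repeated $N$ times. This has probability $q$. Each matrix $P(l)$ has a positive diagonal, and its nonzero entries are at least $1/N$. One sweep through the nodes uses every edge, and any two nodes are joined by a path with fewer than $N$ edges. Hence all entries of the product $Q$ of the matrices in a good block are at least $\delta=N^{-b}$.

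(a) By (5), every weight is at least $\delta$ at the end of a good block. A tick divides a weight by at most $N$. So $w_{\min}(k)\ge N^{-mb}$ if $k<mb$, or if one of the $m$ disjoint blocks formed by the last $mb$ ticks is good. These blocks are independent.

(b) From (3) and (5),

$$e(k)=P(k)\big(e(k-1)+\eta(k)\big),\qquad \eta_i(k)=\Big(\mathbf 1_{\{i=n_k\}}-\frac{w_i(k-1)}N\Big)g(k),$$

and $|\eta(k)|\le2LA_k$. Since $\sum_ie_i(k)=0$, subtracting $\delta$ from every entry of $Q$ does not change $Qe(k)$. Thus $|Qe(k)|\le(1-\delta)|e(k)|$, and

$$|e(k+b)|\le\big(1-\delta\,\mathbf 1_{\{\text{ticks }k+1,\dots,k+b\text{ form a good block}\}}\big)|e(k)|+2L\sum_{l=k+1}^{k+b}A_l .$$

The block is independent of $e(k)$, so

$$\mathbb E|e(k+b)|\le(1-q\delta)\,\mathbb E|e(k)|+C,$$

where $C=2Lb\sup_l\mathbb EA_l$ is finite by (2). Also $\mathbb E|e(k)|\le C$ for $k<b$, because $e(0)=0$. Induction gives $\mathbb E|e(k)|\le C/(q\delta)$. ∎

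### B. The Comparison Function

Let $T_k(x)=f_{n_k}(u_k)+\langle\nabla f_{n_k}(u_k),x-u_k\rangle$ be the tangent plane computed at tick $k$, and let $R_k=f_{n_k}-T_k$ be its error. On $\mathcal X$,

$$0\le R_k(x)\le2L\|x-u_k\|.$$

Define $F_0=0$ and, for $k\ge1$,

$$F_k(x)=\beta(k-1)h(x)+t_kf(x)-\frac1N\sum_{l=1}^k\alpha_{n_l}(l)R_l(x).\tag{7}$$

Let $y_k$ minimize $F_k$ over $\mathcal X$, and put $\varepsilon_k=\max_i\|x_i(k-1)-y_k\|$, so that $\varepsilon_k\le D$.

**Lemma 2.** *On every sample path and for every node $j$,*

$$\sum_{l=1}^k\Delta_l\big(f(x_j(l-1))-f^*\big)\le\beta(k-1)h(x^*)+3L\sum_{l=1}^kA_l\varepsilon_l\qquad(k\ge1),\tag{8}$$

$$\varepsilon_k\le\frac2{\beta(k-1)}\left(\frac{|e(k-1)|}{w_{\min}(k-1)}+LA_k\right)\qquad(k\ge2).\tag{9}$$

*Proof.* Since $h\ge0$ and $\beta$ is non-decreasing, (7) gives

$$\begin{aligned}\min_{\mathcal X}F_l=F_l(y_l)&\ge F_{l-1}(y_l)+\Delta_lf(y_l)-A_lR_l(y_l)\\&\ge\min_{\mathcal X}F_{l-1}+\Delta_lf(x_j(l-1))-3LA_l\varepsilon_l .\end{aligned}$$

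Sum over $l$ and use $\min_{\mathcal X}F_k\le F_k(x^*)\le\beta(k-1)h(x^*)+t_kf^*$. This proves (8).

For (9), expand $t_kf$ using (6). Each reported copy of $f_{n_l}$ combines with $-R_l$ to give $T_l$. By (5),

$$F_k(x)=\text{const}+\langle\bar z(k-1),x\rangle+\beta(k-1)h(x)+\frac1N\Big[\alpha_{n_k}(k)T_k(x)+\sum_{i\ne n_k}\alpha_i(k)f_i(x)\Big].\tag{10}$$

The last term is convex and $LA_k$-Lipschitz. In particular, $F_k$ is strongly convex and $y_k$ is unique.

Now, if $\Phi$ is $\beta$-strongly convex on $\mathcal X$ with minimizer $x$, and $y$ minimizes another function $F$ on $\mathcal X$, then

$$\frac\beta2\|y-x\|^2\le\Phi(y)-\Phi(x)\le(F-\Phi)(x)-(F-\Phi)(y).\tag{11}$$

Take $F=F_k$ and $\Phi=\langle z_i(k-1)/w_i(k-1),\cdot\,\rangle+\beta(k-1)h$, whose minimizer is $x_i(k-1)$. By (10), $F-\Phi$ is Lipschitz with constant $\|e_i(k-1)\|/w_i(k-1)+LA_k$. So (11) gives (9). ∎

### C. Proof of Theorem 1

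By Lemma 1 and (2), the expression in parentheses in (9) is tight, while $\beta(k)\to\infty$ almost surely. Hence $\varepsilon_k\to0$ in probability. Since $\varepsilon_k\le D$, we have $\mathbb E\varepsilon_k^2\to0$. The Cauchy–Schwarz inequality and (2) then give $\mathbb E[A_k\varepsilon_k]\to0$.

Let $S_k=\sum_{l=1}^k\big(f(x_j(l))-f^*\big)$, a sum of nonnegative terms. The gap $\Delta_l$ has mean $1/\lambda$ and is independent of $x_j(l-1)$. Taking expectations in (8), with $k+1$ in place of $k$, yields

$$\mathbb ES_k\le LD+\lambda\big(\Gamma+\sqrt{k/\lambda}\big)h(x^*)+3\lambda L\sum_{l=1}^{k+1}\mathbb E[A_l\varepsilon_l]=o(k),\tag{12}$$

where $LD$ accounts for the initial point.

Once node $j$ has ticked, convexity gives

$$0\le f(\hat x_j(k))-f^*\le\frac{k}{|K_j(k)|}\cdot\frac{S_k}k .\tag{13}$$

The first factor tends to $1/p_j$ by the law of large numbers, and the second tends to $0$ in probability by (12). Thus $f(\hat x_j(k))-f^*\to0$ in probability. Its absolute value is at most $LD$, so its expectation tends to $0$. ∎

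## VI. EXTENSIONS

The same estimates give a stronger conclusion. They also cover the *lazy* version of the algorithm, in which a node recomputes its primal variable only at its own ticks.

**Theorem 2.** *Under the hypotheses of Theorem 1, for both (3) and its lazy version, $f(\hat x_j(k))\to f^*$ almost surely. Moreover, $\mathbb E|f(\hat x_j(k))-f^*|=O(k^{-\gamma})$ for some $\gamma>0$ depending only on $N$ and the $p_i$.*

*Proof.* Consider (3) first. Lemma 1(a), with $m=\lfloor\log k/(4b\log N)\rfloor$, gives

$$\Pr\big(w_{\min}(k-1)<k^{-1/4}\big)=O(k^{-c})$$

for some $c\in(0,1/4]$. (If $N=1$, the weight is constant and this is trivial.) Chebyshev's inequality gives $\Pr(t_{k-1}<k/(2\lambda))=O(1/k)$. Using $\varepsilon_k\le D$ on these two events and (9) elsewhere, we obtain $\mathbb E\varepsilon_k=O(k^{-c})$.

Since $\varepsilon_k^2\le D\varepsilon_k$, it follows that $\mathbb E[A_k\varepsilon_k]=O(k^{-\gamma})$ with $\gamma=c/2$. Then (12) becomes $\mathbb ES_k=O(k^{1-\gamma})$. The rate follows from (13) and the Chebyshev bound $\Pr(|K_j(k)|<p_jk/2)=O(1/k)$.

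Also $\sum_m2^{-m}\,\mathbb ES_{2^m}<\infty$, so $2^{-m}S_{2^m}\to0$ almost surely. As $S_k$ is non-decreasing, $S_k/k\to0$ almost surely, and (13) gives almost sure convergence.

For the lazy version, keep $x_i(k)$ as notation for the value (3d). Node $i$ stores $x_i^\circ(k)$, which equals $x_i(k)$ if $n_k=i$ and $x_i^\circ(k-1)$ otherwise, with $x_i^\circ(0)=0$. Formula (4) is unaffected, and the only change in (3) is that $u_k=x^\circ_{n_k}(k-1)$. Lemma 1, (9) and the bound on $\mathbb E\varepsilon_k$ remain valid. Inequality (8) holds with $\varepsilon_l+\sum_id_i(l-1)$ in place of $\varepsilon_l$, where $d_i(k)=\|x_i^\circ(k)-x_i(k)\|\le D$. It therefore suffices to show that $\mathbb Ed_i(k)=O(k^{-c})$.

Apply (11) with $\Phi=F_{k+1}$ and $F=F_k$, and put $H=\max_{\mathcal X}h$. By (7),

$$\tfrac12\beta(k)\,\|y_{k+1}-y_k\|^2\le H\sqrt{\Delta_k}+3LDA_{k+1}.$$

Together with (2) and the tail bound on $t_{k-1}$, this gives $\mathbb E\|y_{k+1}-y_k\|=O(k^{-1/4})$. By the triangle inequality,

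$$d_i(k)\le\mathbf 1_{\{n_k\ne i\}}\,d_i(k-1)+\varepsilon_k+\|y_{k+1}-y_k\|+\varepsilon_{k+1}.$$

Since $n_k$ is independent of $d_i(k-1)$, we get $\mathbb Ed_i(k)\le(1-p_i)\,\mathbb Ed_i(k-1)+O(k^{-c})$. Hence $\mathbb Ed_i(k)=O(k^{-c})$. ∎

The expectation in Theorem 1 is over both the tick times and the active nodes. By Theorem 2 and bounded convergence, the conclusion also holds if one averages over the active nodes alone, for almost every sequence of tick times.

## VII. CONCLUSIONS

The convergence of asynchronous PS-DDA follows from reading one function in two ways. Form (7) shows that its minimum grows by nearly $\Delta_kf(x_j(k-1))$ or more at each tick. Form (10) shows that its minimizer is close to every node's iterate. From the network, the argument needs only that the disagreement in the dual variables is tight.

The exponent in Theorem 2 comes from a crude block estimate and is not claimed to be sharp. Communication delays, noisy clock readings and non-Poisson activations are not treated here.
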